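# SHARED PRICES AND NEARLY INSTANCE-OPTIMAL SEARCH FOR MANY SHORTEST PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest paths are requested for $n$ connected origin–destination pairs in a directed multigraph with positive real arc lengths. The graph is given by adjacency lists and has not been preprocessed. To each instance we associate a number $K$. Any algorithm that is correct on all such multigraphs must read $\Omega(K)$ list entries on that instance. We give an algorithm that reads at most $12K$ entries. If the requests are known in advance, its expected running time is $O(n+\tau K\log^2K)$, where $\tau$ is the largest number of requests with distinct origins and distinct destinations. Our main result is a second algorithm, which answers any fixed sequence of requests on-line in expected total time $O(n+\tau K\log^7K)$. For a common origin or a common destination, $\tau=1$, and this time is optimal on every instance up to a polylogarithmic factor. Both algorithms let their searches share one price vector, as in the auction algorithm.

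**Key words.** shortest path, auction, two-sided search, instance optimality, on-line algorithms

**AMS subject classifications.** primary 90C35; secondary 68W20, 68W27

**1. Introduction.** Suppose that we need shortest paths from several origins to one destination in a very large graph. We can grow one tree from the destination until it contains all the origins, or we can run a two-sided search for each origin. The first method may read far more of the graph than is necessary. The second may read the same part many times.

Bertsekas [Ber91, §§ 5, 7] pointed out this weakness of Dijkstra-like methods. His auction algorithm offers a third possibility, in which searches start from all the endpoints and cooperate through a common vector of node prices. His experiments favored this approach, but the running time bound for the basic algorithm is pseudopolynomial, and he asked for an analysis identifying the problems on which it is superior. Later variants are strongly polynomial [BPS95], with bounds that depend on the size of the whole graph.

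In this paper we determine, instance by instance, how much cooperation among searches can save. We define a number $K$, depending on the graph and the $n$ requests. We denote by $\tau$ the largest number of requests having distinct origins and distinct destinations. Assuming that lengths are positive and each requested pair is connected, we prove the following.

(a) Any algorithm that is correct with probability $0.9$ on every multigraph reads at least $K/3$ list entries in expectation, even if it knows the requests in advance (Proposition 1).

(b) It suffices to read $12K$ entries. If the requests are known in advance, this can be done in expected time $O(n+\tau K\log^2K)$ (Proposition 3).

(c) If each request must be answered before the next is revealed, expected time $O(n+\tau K\log^7K)$ suffices for every sequence that does not depend on the algorithm's random choices (Proposition 7).

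For a fixed destination, (c) is an exact distance oracle that needs no preprocessing. After any number of requests, its expected total work is within a polylogarithmic factor of the work of any correct algorithm, including one tuned to this graph and these requests.

The main difficulty is to avoid scanning again the nodes that have already been read. A price is a lower bound on the distance to the destination, and a search for a requested path scans just the nodes whose prices it must raise. An unfavorable sequence of requests can raise the same prices many times by small amounts. If the requests are known, shuffling them prevents this. On-line, we must raise prices ahead of need, without being able to tell which nodes future requests will involve.

Our method places a token on each node scanned for a request. Tokens finance small speculative searches, and are then moved to nearby nodes so that no node holds too many. We show that, apart from small losses, tokens stay on nodes that future requests involve, until the prices of those nodes are high enough for all these requests. There are only $O(K)$ such nodes, so there cannot be many tokens.

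The closest earlier result is that of Haeupler, Hladík, Rozhoň, Tarjan, and Tětek [HHR25]. They proved that a two-sided Dijkstra method reads an optimal number of arcs, up to a constant factor, for a *single* request. Corrections and extensions appear in [BJT26] and [Poz26]. In particular, [BJT26] shows that multigraphs cannot in general be replaced by simple graphs in that theorem. Our lower bound is their exchange argument applied to several requests. The vertex cover description of $K$, and the charging argument for (b), adapt the single-request analysis of heuristic search in [ECS17] and [CHZ17]. Practical methods for many requests use preprocessing [BDG15], or resume a single reverse search [Sil05]. We are not aware of an earlier guarantee like (b) or (c).

Several tools are borrowed. The shared prices, and their combination by a pointwise maximum, come from [Ber91]. In place of the single path of the auction algorithm we use an $A^*$ search [HNR68], with the price update of Koenig and Likhachev [KoL06]. The analysis of a random order by counting records follows Cohen [Coh97]. The schedule for merging tokens is that of Bentley and Saxe [BeS80]. Budgeted speculative search appears, for a selection problem on trees, in [KSW86] and [BDH22]. The main new ingredient is the procedure that moves the tokens, together with its analysis.

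Section 2 gives the model and the lower bound. Section 3 develops the basic operation on prices. Section 4 treats requests known in advance, and § 5 treats on-line requests. Section 6 discusses what remains open.

**2. Problem formulation and a lower bound.** We are given a finite directed graph, in which loops and parallel arcs are allowed. Each arc has a positive real length, and $d(i,j)$ denotes the shortest distance from $i$ to $j$. When no confusion can arise, we write $(i,j)$ for an arc and $a_{ij}$ for its length.

Each node has a list of outgoing arcs and a list of incoming arcs, in arbitrary order. Thus each arc has two *entries*. The lengths of the lists are freely available. *Reading* an entry reveals the endpoints and the length of its arc. Reading an entry and adding, subtracting, or comparing reals take unit time. Records for the nodes encountered are kept in a hash table. In time bounds, $\log K$ stands for $\log_2(K+1)$.

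A *request* is a pair $(s,t)$ with $0<d(s,t)<\infty$, and its answer is $d(s,t)$. After answering a request, our algorithms can also list a shortest path in time proportional to its number of arcs.

We say that arcs $e$ and $f$, possibly equal, *conflict* if for some request $(s,t)$,
$$
d(s,\operatorname{tail}e)+d(\operatorname{head}f,t)<d(s,t). \tag{1}
$$
A *cover* is a set of arcs that contains $e$ or $f$ whenever (1) holds. We define
$$
K=\text{minimum number of arcs in a cover}.
$$
An arc on a requested shortest path conflicts with itself, so it belongs to every cover. Hence there are at most $K$ distinct origins and at most $K$ distinct destinations. In particular, $\tau\le K$.

To interpret $K$, consider a common destination $t$ and a radius $r$. Take the arcs whose head $j$ satisfies $d(j,t)<r$, together with those whose tail $i$ satisfies $d(s,i)<d(s,t)-r$ for some origin $s$. These form a cover. Every cover contains a set of this form: let $r$ be the least value of $d(\operatorname{head}f,t)$ over arcs $f$ outside the cover. Thus $K$ is the size of the best two-sided search, chosen with hindsight and with overlaps counted once.

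PROPOSITION 1. *Suppose that an algorithm, given all the requests, answers them all correctly with probability at least $0.9$ on every instance. Then on each instance it reads at least $K/3$ entries in expectation.*

*Proof.* Call an arc *rare* if the probability that at least one of its entries is read is less than $1/3$. It suffices to show that the arcs that are not rare form a cover. Suppose that rare arcs $e=(i,j')$ and $f=(i',j)$ satisfy (1), and choose
$$
0<\delta<d(s,t)-d(s,i)-d(j,t).
$$
A shortest path from $s$ to $i$ does not use $e$. It does not use $f$ either, since otherwise $d(s,j)\le d(s,i)$, and (1) would violate the triangle inequality. Symmetrically, a shortest path from $j$ to $t$ uses neither arc.

First let $e=f$, and change the length of this arc to $\delta$. This decreases $d(s,t)$. With probability greater than $1/3-0.1>0.1$, the algorithm on the original instance reads no changed entry and returns the original distances. It then does the same on the new instance, which is a contradiction. In particular, no rare arc lies on a requested shortest path.

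Now let $e\ne f$. Replace these arcs by arcs $(i,j)$ and $(i',j')$ of length $\delta$, using the same four list positions. No list length changes, all requested pairs remain connected, and $d(s,t)$ decreases. The probability that neither $e$ nor $f$ is read exceeds $1/3$, so we obtain the same contradiction. □

**2.1. Reduction to a common destination.** Take the requests in order. A request $(s,t)$ joins an existing group with common origin $s$ or common destination $t$, if there is one. Otherwise, we open both of these groups and put the request in either of them.

The requests that open groups have distinct origins and distinct destinations, so there are at most $2\tau$ groups. A cover for all the requests is a cover for each group. Reversing the arcs turns a common origin into a common destination and preserves covers. We may therefore describe our algorithms for one group with destination $t$. We write $D_i=d(i,t)$.

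**3. Prices and bids.** For use in § 5, we allow arcs of length zero up to the end of Proposition 2, provided that all cycles have positive length.

A *state* consists of prices $p_i\in[0,\infty]$ and a set of *finished* nodes, containing $t$, such that
$$
p_i\le a_{ij}+p_j\quad\text{for all arcs }(i,j), \tag{2a}
$$
$$
p_i=D_i\ \text{ if } i \text{ is finished},\qquad p_i<D_i\ \text{ otherwise}. \tag{2b}
$$
Each finished node $i\ne t$ with $D_i<\infty$ stores the first arc of a shortest path to $t$, whose head is also finished. Given two states, we obtain another by taking the larger price at each node and the union of the finished sets; cf. [Ber91, Prop. 8].

Our basic operation is a search from a node $v$, with a budget of $b\in\{0,1,\ldots,\infty\}$ scans. It uses labels $g_w$, initially $g_v=0$ and $g_w=\infty$ for $w\ne v$. The *key* of $w$ is $g_w+p_w$. Ties are broken by a fixed rule.

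BID$(v,b)$

**Step 1: (Test).** Let $\theta$ be the least key of an unscanned node. If $\theta=\infty$, or if a finished node has key $\theta$, declare the bid *complete* and go to Step 3. Otherwise, go to Step 3 if $b$ nodes have been scanned, and to Step 2 if not.

**Step 2: (Scan).** Choose an unscanned node $i$ with key $\theta$. Scan it by setting $g_j:=\min\{g_j,g_i+a_{ij}\}$ for each outgoing arc $(i,j)$. Go to Step 1.

**Step 3: (Raise prices).** Set $p_w:=\theta-g_w$ for every scanned node $w$. Mark $w$ as finished if $\theta=\infty$, or if a path of arcs satisfying (2a) with equality leads from $w$ through scanned nodes to a finished node.

The marking, with the arcs to be stored, is obtained by a backward traversal of the arcs just examined. Using a heap, a bid that examines $q$ arcs takes time $O(1+q\log(q+1))$.

PROPOSITION 2. *A bid transforms a state into a state and decreases no price. If it is complete, then $v$ is finished afterward. With $p$ denoting the prices before the bid, the following also hold.*

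(a) *Every scanned node $w$ is unfinished before the bid and satisfies $d(v,w)+p_w<D_v$.*

(b) *Let $r\le D_v$ be a real number, and let*
$$
N=\{w\mid d(v,w)+p_w<r\}.
$$
*If $|N|\ge b$, the bid scans exactly $b$ nodes, all in $N$. If $|N|\le b$, the new price of every node $w$ is at least $r-d(v,w)$.*

*Proof.* Put $\phi(w)=d(v,w)+p_w$. By (2a), $\phi$ is nondecreasing along shortest paths from $v$, and $\theta$ is nondecreasing during the bid. The usual induction for Dijkstra's method shows that, at each execution of Step 1, the scanned nodes have exact labels. So does the first unscanned node on any shortest path from $v$. Consequently,
$$
\phi(w)\le\theta\ \text{ for scanned }w,\qquad \phi(w)\ge\theta\ \text{ for unscanned }w. \tag{3}
$$

Finished nodes are never scanned, so $\theta\le\phi(t)=D_v$. If the completeness test succeeds, then $\theta\ge D_v$, and equality holds.

If the test fails, we claim that $\theta<D_v$. This is clear when $D_v=\infty$. Otherwise, consider the first unscanned node on a shortest path from $v$ to $t$. If it is unfinished, its key is less than $D_v$ by (2b). If it is finished, its key equals $D_v$ and differs from $\theta$. This proves the claim, and hence (a).

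By (3), the new price of each node $w$ reachable from $v$ is
$$
p'_w=\max\{p_w,\ \theta-d(v,w)\}, \tag{4}
$$
and the other prices are unchanged. Thus (2a) is preserved and $p\le p'\le D$.

To verify (2b), first let $\theta=\infty$. Then $D_v=\infty$, so $D_w=\infty$ for every scanned $w$. Now let $\theta<\infty$. A node marked in Step 3 clearly has $p'_w=D_w$. Conversely, suppose that $w$ is scanned and $p'_w=D_w$. Along a shortest path from $w$ to $t$, (2a) and $p'\le D$ force $p'=D$ at every node, and equality in (2a) on every arc. The first unscanned node of this path has an unchanged price, so it was already finished. Hence $w$ is marked. This proves (2b). A complete bid gives $p'_v=D_v$, so $v$ is then finished.

For (b), as long as $N$ contains an unscanned node, (3) gives $\theta<r\le D_v$. The completeness test therefore fails, and the next node chosen belongs to $N$. Once all of $N$ has been scanned, we have $\theta\ge r$. Both assertions follow, the second by (4). □

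**3.1. The reverse search.** We obtain an initial state by running Dijkstra's method backward from $t$ in the given graph, one list entry at a time. Suppose that this search is suspended just before it reads an entry in the incoming list of node $j$. We call $\rho=D_j$ its *radius*. If the search has ended, we put $\rho=\infty$.

The arcs already examined, and the pending arc, have heads at distance at most $\rho$ from $t$. All incoming lists of nodes with $D_j<\rho$ have been examined. Since lengths are positive, a node has $D_i\le\rho$ if and only if its reverse label is at most $\rho$, and that label is then exact. Thus the state
$$
p_i=\min\{D_i,\rho\},\qquad i\text{ finished if and only if }D_i\le\rho, \tag{5}
$$
can be evaluated at any node by one table lookup. It need not be stored explicitly.

**4. Requests known in advance.** We keep every entry that is read, for use by all the groups. An entry is *new* if it has not been read before. For a group with destination $t$, we list the distinct origins in uniformly random order. We start with $b=1$ and with the state (5) for $\rho=0$.

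TYPICAL ROUND

**Step 1: (Search backward).** Resume the reverse search until it ends, or until it has read $b$ new entries in this round and needs another. Replace the current state by its maximum with (5).

**Step 2: (Bid).** Execute BID$(s,\infty)$ for the remaining origins $s$, in order. If these bids have read $b$ new entries in this round and need another, the round *fails*. In that case, abandon the current bid without changing prices, double $b$, and start another round. Stop when every origin has completed its bid.

PROPOSITION 3. (a) *For any orders of the origins, at most $12K$ entries are read over all the groups.*

(b) *For random orders, the expected running time is $O(n+\tau K\log^2K)$.*

*Proof.* (a) Fix a cover $X$ with $K$ arcs, and consider a failed round. The reverse search has not ended, since otherwise every node would be finished. Hence each step has read exactly $b$ new entries.

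An arc $f$ read in Step 1 has $D_{\operatorname{head}f}\le\rho$. An arc $e$ read in Step 2 leaves an unfinished node, whose price is at least $\rho$. By Proposition 2(a),
$$
d(s,\operatorname{tail}e)+\rho<D_s
$$
for some origin $s$. Thus every such $e$ conflicts with every such $f$, and $X$ contains all the arcs read in one of the two steps.

The arcs of $X$ have $2K$ entries, and an entry is new only once. The budgets of all failed rounds, in all groups, therefore sum to at most $2K$. If the failed budgets of one group sum to $\beta$, its last round has budget $\beta+1$, so the group reads at most $4\beta+2$ new entries. The total is at most $8K+4\tau\le12K$.

(b) Consider a group with $m\le K$ distinct origins. By (a), it has $O(\log K)$ rounds. Its reverse search takes time $O(K\log K)$, as does each abandoned bid. It remains to bound the time for the completed bids.

For a node $w$, give each origin $s$ the score $D_s-d(s,w)$. After the bid of $s$, the price of $w$ is at least this score. By Proposition 2(a), the bid of $s$ scans $w$ only if its score exceeds those of all earlier origins.

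Break ties among scores by a fixed rule, and let $Y_w$ be the number of origins that rank above all their predecessors in the random order. The events that positions $1,\ldots,m$ hold such records are independent, with probabilities $1,1/2,\ldots,1/m$. Hence
$$
E\,2^{Y_w}=\prod_{i=1}^m(1+1/i)=m+1. \tag{6}
$$

The set of scanned nodes depends on the order, so we enclose it in a fixed set. Suppose that the completed bid of $s$ scans $w$ when the radius is $\rho$. Then $d(s,w)+\rho<D_s$. After the bid, every node $i$ with $d(s,i)\le d(s,w)$ has price greater than $\rho$. It must therefore have been scanned by some completed bid.

By (a), the nodes of this ball around $s$ have at most $12K$ outgoing arcs in all. The largest ball around $s$ with this property has at most $12K+1$ nodes. The union $W$ of these largest balls does not depend on the order, and $|W|\le m(12K+1)$. By (6) and Jensen's inequality,
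$$
E\max_{w\in W}Y_w\le\log_2\bigl(|W|(m+1)\bigr)=O(\log K).
$$

The scanned nodes have at most $12K$ outgoing arcs, and each such arc is examined by at most $\max_{w\in W}Y_w$ completed bids. These bids thus take expected time $O(K\log^2K)$. Summing over at most $2\tau$ groups proves (b). □

The proof of (a) also applies when the rounds of different groups are interleaved. Thus $12K$ entries suffice even on-line. The time bound, however, depends on the random order, as the following example shows.

For $i=1,\ldots,n$, join origin $s_i$ to $t$ by an arc of length $i+1$, and to a node $z_1$ by an arc of length $1$. Add a path $(z_1,\ldots,z_{n+1})$ of unit arcs. Add also a separate path, with $n^2$ arcs and total length $1/2$, that ends at $t$. The arcs reachable from the origins form a cover, so $K\le3n$.

A single reverse search examines $n^2$ arcs before it settles any origin. Solving the requests separately also takes time $\Omega(n^2)$, because for the $i$th request the arcs leaving $z_1,\ldots,z_i$ conflict with every arc of the long path. Sharing prices does not help if the order is $s_1,\ldots,s_n$: while $\rho\le1/2$, the bid of $s_i$ scans all of $z_1,\ldots,z_i$. The algorithm of the next section solves this instance on-line in nearly linear expected time.

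**5. The on-line algorithm.** We again consider a group with destination $t$. The algorithm runs in *stages* $L=1,2,\ldots$, each starting afresh. Stage $L$ uses the parameters
$$
B=2^L,\qquad J=2L+20,\qquad \alpha=2J,\qquad \mu=8LJ,\qquad \bar Y=24J\mu B.
$$
They satisfy
$$
\bar Y<2^J,\qquad \frac{2L}{\mu}=\frac1{4J},\qquad LBe^{-\alpha}\le\frac1{4J}. \tag{7}
$$
The first relation follows from $LJ^2\le288\cdot2^L$. The last follows from $e^J\ge4J$ and $e^J\ge LB$.

At the start of the stage, we run the reverse search until it ends, or until it has read $B$ entries and needs another. Its radius $\rho$ stays fixed throughout the stage.

We then modify the graph so that scans are cheap. Each node with $D_i>\rho$ and with $q\ge2$ outgoing arcs is replaced by a chain of $q$ nodes, joined by arcs of length zero. The first node of the chain is identified with $i$ and receives its incoming arcs. Each node of the chain carries one of the outgoing arcs. This replacement is implicit, since a chain node is just a position in an outgoing list.

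Distances between original nodes are unchanged, and every added node is farther than $\rho$ from $t$. We use (5) as the initial state in this graph. Every unfinished node now has at most two outgoing arcs. For listing paths, a finished node stores the first *original* arc of its path; this information is copied across arcs of length zero during the marking.

A *token* is an object located at a node. A *bag* is a set of tokens, possibly empty, with an integer *level*. Initially there are no bags.

TYPICAL REQUEST, WITH ORIGIN $s$

**Step 1: (Bid).** Let $Y$ be the number of scans made so far in Step 1 during this stage. Execute BID$(s,\bar Y-Y)$.

**Step 2: (Speculate).** For each node just scanned, in turn, do the following. Create a bag of level $0$ holding one token at this node. Then, as long as two bags have the same level $j$, replace them by the bag SPREAD$(R)$ of level $j+1$, where $R$ is their union.

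**Step 3: (Answer).** If the bid of Step 1 was complete, report $p_s$. Otherwise, begin the next stage and repeat the request.

The procedure SPREAD changes the state only through bids. By Proposition 2, every reported answer is therefore exact. We denote by $v(x)$ the node of token $x$.

SPREAD$(R)$

**Step 1: (Draw heights).** Give each token $x\in R$ an independent height $h(x)\in\{0,\ldots,L\}$, with $\Pr\{h(x)\ge k\}=2^{-k}$ for $0\le k\le L$.

**Step 2: (Raise prices).** For $k=L,L-1,\ldots,0$, do the following.

(i) For each token $x$ with $h(x)\ge k$, record the set $Z_k(x)$ of nodes that BID$(v(x),2^{k+1})$ would scan. Leave the state unchanged.

(ii) For each token $x$, with probability $\min\{1,\alpha2^{-k}\}$, execute BID$(v(x),2^{k+1})$. These choices are independent of one another and of the heights.

**Step 3: (Place new tokens).** Start with an empty bag $R'$, and call a node *full* when it carries $\mu$ tokens of $R'$. For $k=0,1,\ldots,L$, consider in a fixed order the tokens $x\in R$ with $h(x)\ge k$ that have not been retired. If $Z_k(x)$ contains at least $2^k$ nodes that are not full, put one new token on each of the first $2^k$ of them, and retire $x$. At the end, discard $R$ and return $R'$.

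In words, a token moves to the smallest neighborhood that has room for it. Examining a neighborhood of size about $2^k$ is expensive, so a token does this only with probability $2^{-k}$. To compensate, it then has $2^k$ successors.

**5.1. Live nodes.** Fix a finite sequence of requests for the group. Consider a stage with $B\ge2K$, which we call a *large* stage. For each node $w$ of the modified graph, define
$$
p^*_w=\max_s\{D_s-d(s,w)\},
$$
where $s$ ranges over all the origins in the sequence, past and future. These numbers are unknown to the algorithm and do not depend on its random choices. By the triangle inequality,
$$
p^*_w\le D_w,\qquad p^*_w\ge p^*_v-d(v,w). \tag{8}
$$

We call $w$ *live* while $p_w<p^*_w$, and say that it *dies* when this ceases to hold. A node dies at most once in a stage. By Proposition 2(a), every node scanned in Step 1 of a request is live when that bid begins.

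PROPOSITION 4. *At most $B$ nodes are live at the start of a large stage.*

*Proof.* If the reverse search has ended, then $p=D$ and no node is live. Otherwise, the $B$ arcs it has read have heads within distance $\rho$ of $t$. At least one of them, say $f$, lies outside a fixed cover with $K$ arcs.

By (5) and (8), a live node has $p^*_w>\rho$. It is therefore an original node, or belongs to the chain of an original node, in the set
$$
U=\{i\mid d(s,i)+\rho<D_s\ \text{ for some origin }s\}.
$$
Every original arc with tail in $U$ conflicts with $f$, so there are at most $K$ such arcs. The nodes of $U$ that have outgoing arcs thus contribute at most $K$ nodes, chains included.

A node of $U$ without outgoing arcs is not an origin. It is therefore the head of an arc with tail in $U$, and there are at most $K$ such nodes. The total is at most $2K\le B$. □

**5.2. Analysis of the spreading procedure.** A token of $R$ *survives* a call of SPREAD$(R)$ if its node is live when the call ends. A token is *good* if its node was live at the beginning of the call that created it. For level $0$, we refer instead to the beginning of the bid that scanned its node. Thus all tokens of level $0$ are good.

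PROPOSITION 5. *Consider a call of* SPREAD$(R)$, *and condition on everything that precedes it.*

(a) *No node carries more than $\mu$ tokens of $R'$, and $E|R'|\le|R|$. The expected time of the call is $O(L^3(|R|+1))$.*

(b) *Suppose that the stage is large. Let $S$ be the number of survivors in $R$, and $G$ the number of good tokens in $R'$. Then*
$$
E\,G\ge E\,S-\frac{|R|}{2J}.
$$

*Proof.* (a) The first assertion holds by construction. The states reached in Step 2 do not depend on the heights. Fix the choices made in Step 2(ii). For the analysis, define $Z_k(x)$ for *all* tokens, using the state at the beginning of iteration $k$.

Step 3 can then be described as follows. Every token takes a turn for $k=0,1,\ldots,L$, until for the first time $Z_k(x)$ has at least $2^k$ nodes that are not full. We then say that $x$ is *accepted at $k$*. Only at this moment do we reveal $h(x)$, and the $2^k$ new tokens are placed if $h(x)\ge k$. This produces the same bag $R'$, because an unsuccessful turn changes nothing.

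The height of $x$ has no influence before $x$ is accepted. Therefore,
$$
\text{given the past, an accepted token places }2^{-k}2^k=1\text{ new token in expectation.} \tag{9}
$$
This gives $E|R'|\le|R|$.

The expected number of scans per token is at most
$$
\sum_{k=0}^L(1+\alpha)2^{-k}2^{k+1}=O(L^2),
$$
and each takes time $O(L)$. Step 3 only goes through the recorded sets. The time bound follows.

(b) For a token $x$, let
$$
N_k(x)=\{w\mid d(v(x),w)+p_w<p^*_{v(x)}\},
$$
where $p$ is the price vector at the beginning of iteration $k$ of Step 2. By (8), all nodes of $N_k(x)$ are live at that time. Call $x$ *small at $k$* if $|N_k(x)|\le2^{k+1}$.

We apply Proposition 2(b) with $r=p^*_{v(x)}$; the case $r=-\infty$ is trivial. If $x$ is not small at $k$, then
$$
Z_k(x)\subset N_k(x),\qquad |Z_k(x)|=2^{k+1}. \tag{10}
$$
If $x$ is small at $k$ and bids in iteration $k$, then afterward
$$
p_w\ge p^*_{v(x)}-d(v(x),w)\quad\text{for all }w. \tag{11}
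$$
Here we use the fact that earlier bids in the same iteration can only shrink the set $N$ of Proposition 2(b).

We first show that, with probability at least $1-1/(4J)$,
$$
\bigl|\{x\mid x\text{ is small at }k+1,\ w\in N_k(x)\}\bigr|\le2^{k+1}
\quad\text{for all }w\text{ and }0\le k<L. \tag{12}
$$
Fix $w$ and $k$, and condition on the state at the beginning of iteration $k+1$. Sort the tokens that are small at $k+1$ by decreasing value of $p^*_{v(x)}-d(v(x),w)$. If there are at most $2^{k+1}$ of them, there is nothing to prove.

Otherwise, one of the first $2^{k+1}$ bids in iteration $k+1$, except with probability at most $e^{-\alpha}$. By (11), we then have $w\notin N_k(x)$ for every token $x$ later in the sorted list. Only the at most $B$ initially live nodes $w$ need be considered. A union bound and (7) prove the assertion.

Now let $x$ be a survivor. It is not small at $0$, since every token bids in iteration $0$, and (11) with $w=v(x)$ would show that its node is not live at the end. It is small at $L$ by Proposition 4. Hence there is an index $k(x)\in\{0,\ldots,L-1\}$ such that $x$ is small at $k(x)+1$ but at no smaller index.

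If $x$ is accepted at some $k\le k(x)$, then by (10) all the tokens it places are good. Otherwise, call $x$ *lost*. By (9),
$$
E\,G\ge E\,S-E(\text{number of lost tokens}). \tag{13}
$$

Let $F$ be the set of nodes that are full at the end of the call, so that $|F|\le|R'|/\mu$. A lost token $x$ with $k(x)=k$ had an unsuccessful turn at $k$. By (10), more than $2^k$ nodes of $N_k(x)$ therefore lie in $F$.

When (12) holds, each node of $F$ belongs to $N_k(x)$ for at most $2^{k+1}$ such tokens. There are then at most $2|F|$ lost tokens for each $k$, and at most $2L|F|$ in all. When (12) fails, at most $|R|$ tokens are lost. Using (a) and (7), the expected number of lost tokens is at most
$$
\frac{2L}{\mu}E|R'|+\frac{|R|}{4J}\le\frac{|R|}{2J}.
$$
Together with (13), this proves (b). □

**5.3. Running time of the algorithm.** We now follow the tokens through the levels.

PROPOSITION 6. *Given that a large stage begins, and given everything that precedes it, the probability that another stage is needed for the sequence is at most $1/4$.*

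*Proof.* Let $Y\le\bar Y$ be the total number of tokens of level $0$ created in the stage. A bag of level $j$ descends from $2^j$ bags of level $0$. By (7), no bag of level $J$ is formed.

The number of calls of SPREAD is at most $\bar Y$, and whether a call takes place is determined by the past. We may therefore add the conditional estimates of Proposition 5 over the calls at each level. By part (a), the expected total number of tokens created at any one level is at most $E\,Y$.

Let $G_j$ be the total number of good tokens created at level $j$. Then $G_0=Y$ and $G_J=0$. A good token of level $j$ can fail to be a survivor of a call in only two ways.

First, its bag may never be merged. There is at most one such bag at each level. It has at most $\mu B$ good tokens, by Propositions 4 and 5(a).

Second, its node may die during the token's *lifetime*. This is the interval from the beginning of the call or bid that created the token to the end of the call that consumes it. For $j\ge1$, two bags of level $j$ are consumed before the creation of another begins. Thus the moment at which a node dies lies in the lifetimes of at most $2\mu$ tokens of level $j$ at that node. The same bound holds for $j=0$, since one bid scans distinct nodes and at most one token of level $0$ remains from earlier requests. At most $B$ nodes die, so this case accounts for at most $2\mu B$ tokens.

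Level $j$ therefore has at least $G_j-3\mu B$ survivors. Proposition 5(b) gives
$$
E\,G_{j+1}\ge E\,G_j-3\mu B-\frac{E\,Y}{2J}.
$$
Adding over $j=0,\ldots,J-1$, we obtain
$$
E\,Y\le6J\mu B=\bar Y/4.
$$
Another stage is needed only if $Y=\bar Y$. Markov's inequality completes the proof. □

PROPOSITION 7. *Consider a directed multigraph with positive real arc lengths, and any fixed sequence of $n$ requests for connected pairs. The on-line algorithm answers each request exactly before receiving the next. It does not need to know $n$, $\tau$, or $K$, and its expected total running time is*
$$
O(n+\tau K\log^7K).
$$

*Proof.* Consider one group. In any stage, large or not, the expected number of tokens at each level is at most $\bar Y=O(2^LL^3)$. There are $J=O(L)$ levels and at most $\bar Y$ calls. By Proposition 5(a), the calls take expected time $O(2^LL^7)$. This bound also covers the reverse search and the bids made for the requests, apart from constant time per request.

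Let $L_0=\lceil\log_2(2K)\rceil$. By Proposition 6, stage $L_0+i$ is reached with probability at most $4^{-i}$. Apart from constant time per request, the expected time for the group is therefore of the order of
$$
\sum_{L\le L_0}2^LL^7+\sum_{i\ge1}4^{-i}2^{L_0+i}(L_0+i)^7=O(K\log^7K).
$$
The grouping of § 2.1 can be carried out on-line, and it produces at most $2\tau$ groups. □

The proposition applies to every prefix of the sequence, with the values of $K$ and $\tau$ for that prefix. It also allows requests to be determined by the distances returned earlier, since these do not depend on the random choices.

**6. Discussion.** Propositions 1 and 3 determine, within a constant factor, the number of entries that must be read for an arbitrary set of requests. Our time bounds are within a polylogarithmic factor of optimal when $\tau$ is bounded, in particular for a common origin or destination.

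For large $\tau$ there is a gap between reading and computing, and closing it would have major consequences. The all-pairs problem on a complete graph with $\nu$ nodes has $n,K\le\nu^2$ and $\tau\le\nu$. Replacing $\tau$ by $\tau^{1-\varepsilon}$ in either time bound would thus give a truly subcubic all-pairs algorithm, which is conjectured not to exist.

We do not know whether a deterministic algorithm can attain these time bounds. We also do not know whether a single on-line algorithm for a common destination can both read $O(K)$ entries and run in nearly linear time. Section 4 achieves the former and § 5 the latter. The constants and the exponent $7$ have not been optimized, and neither algorithm has been tested computationally.

**REFERENCES**

[BDG15] H. BAST, D. DELLING, A. GOLDBERG, M. MÜLLER-HANNEMANN, T. PAJOR, P. SANDERS, D. WAGNER, AND R. F. WERNECK, *Route planning in transportation networks*, arXiv:1504.05140, 2015.

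[BDH22] S. BORST, D. DADUSH, S. HUIBERTS, AND D. KASHAEV, *A nearly optimal randomized algorithm for explorable heap selection*, arXiv:2210.05982, 2022.

[Ber91] D. P. BERTSEKAS, *An auction algorithm for shortest paths*, SIAM J. Optim., 1 (1991), pp. 425–447.

[BeS80] J. L. BENTLEY AND J. B. SAXE, *Decomposable searching problems I: Static-to-dynamic transformation*, J. Algorithms, 1 (1980), pp. 301–358.

[BJT26] C. BERTRAM, M. V. JENSEN, M. THORUP, H. WANG, AND S. YAN, *Instance-optimality of bidirectional Dijkstra on simple graphs*, arXiv:2608.24380, 2026.

[BPS95] D. P. BERTSEKAS, S. PALLOTTINO, AND M. G. SCUTELLÀ, *Polynomial auction algorithms for shortest paths*, Comput. Optim. Appl., 4 (1995), pp. 99–125.

[CHZ17] J. CHEN, R. C. HOLTE, S. ZILLES, AND N. R. STURTEVANT, *Front-to-end bidirectional heuristic search with near-optimal node expansions*, in Proc. IJCAI, 2017.

[Coh97] E. COHEN, *Size-estimation framework with applications to transitive closure and reachability*, J. Comput. System Sci., 55 (1997), pp. 441–453.

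[ECS17] J. ECKERLE, J. CHEN, N. R. STURTEVANT, S. ZILLES, AND R. C. HOLTE, *Sufficient conditions for node expansion in bidirectional heuristic search*, in Proc. ICAPS, 2017.

[HHR25] B. HAEUPLER, R. HLADÍK, V. ROZHOŇ, R. E. TARJAN, AND J. TĚTEK, *Bidirectional Dijkstra's algorithm is instance-optimal*, in Proc. SOSA, 2025; corrected version, arXiv:2410.14638.

[HNR68] P. E. HART, N. J. NILSSON, AND B. RAPHAEL, *A formal basis for the heuristic determination of minimum cost paths*, IEEE Trans. Systems Sci. Cybernet., 4 (1968), pp. 100–107.

[KoL06] S. KOENIG AND M. LIKHACHEV, *Real-time adaptive A\**, in Proc. AAMAS, 2006.

[KSW86] R. M. KARP, M. SAKS, AND A. WIGDERSON, *On a search problem related to branch-and-bound procedures*, in Proc. FOCS, 1986.

[Poz26] M. POŽAR, *On the instance optimality of bidirectional Dijkstra's algorithm*, arXiv:2608.26952, 2026.

[Sil05] D. SILVER, *Cooperative pathfinding*, in Proc. AIIDE, 2005.
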